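# PERTURBATIONS OF FINITE $p$-VARIATION, $p<2$, IN THE PROXIMAL POINT ALGORITHM WITH NONQUADRATIC KERNEL FOR CONVEX MINIMIZATION IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper closed convex function on $H=\mathbb R^d$ and $h$ a strongly convex kernel on $H$ with Lipschitz continuous gradient. To solve the problem

(P) "Find $\overline x\in H$ minimizing $f$",

the perturbed proximal point algorithm makes one inexact step on each term of a sequence $(f_n)$ of convex functions epi-converging to $f$. The classical theory requires summable errors and perturbations.

We replace summability by finite $p$-variation, for any $p<2$, of the partial sums of the errors and of the sublevel sets of the $f_n$. If the step sizes have infinite sum, every bounded sequence of iterates then converges to a solution. Boundedness is automatic when $f_n=f$ and (P) is solvable.

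The result fails for $p=2$. It fails for every $p>1$ in infinite dimension, and also for general maximal monotone operators in the plane. We give applications to estimated data and to penalty methods.

2020 *Mathematics Subject Classification:* 90C25, 65K10, 47H05, 26A45.

*Key words:* Proximal point algorithm, Bregman functions, variational convergence, $p$-variation, self-contracted sequences.

## 1. Introduction and preliminaries

Let $T$ be a maximal monotone operator on a real Hilbert space, having at least one zero. R. T. Rockafellar [20] proved that the proximal point algorithm, with steps $\lambda_n$ bounded away from zero, converges weakly to a zero of $T$ when the errors $e_n$ are summable.

B. Lemaire [17] and P. Tossings [22] allowed the operator to change at each iteration, so that the algorithm can be coupled with penalization or another approximation method. J. Eckstein [15] treated errors for nonquadratic kernels. M. Brohe and P. Tossings [7] combined these extensions for a strongly convex kernel with Lipschitz and weakly continuous gradient. Their main assumptions are

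$$\sum_n\|e_n\|<+\infty,\qquad \sum_n\lambda_n\,\delta_{\underline\lambda,\rho}(T^n,T)<+\infty,\quad\forall\rho\ge0,\tag{1}$$

where $\delta_{\underline\lambda,\rho}$ is the uniform distance between resolvents on the ball of radius $\rho$.

Conditions (1) take no account of cancellation. They also tie the steps to the speed of approximation. Later results for general convex approximations rely on other summability conditions or on attraction by a path of strong minima; see H. Attouch and R. Cominetti [2], H. Attouch, A. Cabot and M.-O. Czarnecki [1], and [6]. Rate conditions have been removed for particular schemes, such as the exponential penalty flow in linear programming [3]. Martingale errors can be handled by the theorem of H. Robbins and D. Siegmund [19].

We ask here how far summability can be relaxed with no probabilistic structure, no growth condition and no uniqueness of the solution. We study the rule

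$$\text{(R)}\qquad \nabla h(x_{n-1})-\nabla h(x_n)+e_n\in\lambda_n\partial f_n(x_n),\quad\forall n\in\mathbb N^*,$$

for convex functions $f_n$ on $\mathbb R^d$ and a strongly convex kernel $h$ with Lipschitz gradient on $\mathbb R^d$. Our main estimate states that, for $1<p<q<2$ and iterates in the ball of radius $\rho$,

$$V_q(x;1,N)\le C\big[\|x_N-x_1\|+V_p(\chi_\rho;1,N)+V_p(E;1,N)\big].$$

Here $V_p$ is the $p$-variation, $E_n=e_1+\dots+e_n$, and $\chi_\rho(f_i,f_j)$ measures how far the sublevel sets of $f_i$ and $f_j$ in that ball are from being nested. The estimate also holds for $p=q=1$. The constant depends neither on the functions nor on the steps.

For a fixed convex function, a quadratic kernel and no errors, finite length is known. It goes back to P. Manselli and C. Pucci [18] for gradient curves, and to A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant [10] for proximal sequences; see also [5]. For Bregman methods it is obtained in [9] under a Kurdyka–Łojasiewicz type assumption. From the theory of self-contracted curves we borrow the idea of enclosing the future of a trajectory in a cone, and the use of Carathéodory's theorem and of a finite net of directions as in [11]. Perturbations of finite $p$-variation have been studied for sweeping by convex sets with nonempty interior [8]. No interior point is assumed here.

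Section 2 collects the tools, among which are L. C. Young's inequality [23] and a selection theorem of C. Fefferman and P. Shvartsman [16]. Section 3 gives the estimate. Section 4 deduces the convergence theorems and their applications. Section 5 shows that the exponent $2$, the finite dimension and the restriction to subdifferentials are all essential. The two longest proofs are in the appendix.

## 2. Pseudo-metric, variation and sublevel sets

**Convention.** *Unless otherwise stated, $H=\mathbb R^d$ and $B_\rho$ is the closed ball of center $0$ and radius $\rho$. The kernel $h:H\to\mathbb R$ is differentiable and strongly convex with constant $\alpha>0$, and $\nabla h$ is Lipschitz continuous with constant $M$. The functions $f$ and $f_n$ are proper, closed and convex, and $\lambda_n>0$.*

Rule (R) then defines a unique sequence from any $x_0\in H$. Recall that $(f_n)$ *epi-converges* to $f$ if, for every $z$, one has $\liminf f_n(z_n)\ge f(z)$ whenever $z_n\to z$, and $f_n(z_n)\to f(z)$ for some $z_n\to z$.

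### 2.1. Pseudo-metric and variation

The pseudo-metric $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ satisfies (see [7, Proposition 1 and Lemma 2])

$$\frac\alpha2\|y-x\|^2\le D_h(y,x)\le\frac M2\|y-x\|^2,\tag{2}$$

$$D_h(y,b)-D_h(y,a)+D_h(b,a)=\langle\nabla h(a)-\nabla h(b),y-b\rangle.\tag{3}$$

**Definition 1.** *Let $p\ge1$ and let $c(k,l)\ge0$ be given for $k<l$. The $p$-variation of $c$ between $i$ and $j$ is*

$$V_p(c;i,j)=\sup\Big\{\Big(\sum_{l=1}^Lc(n_{l-1},n_l)^p\Big)^{1/p}:\ i\le n_0<\dots<n_L\le j\Big\},$$

*and $V_p(c)=\sup_NV_p(c;1,N)$. For a sequence of vectors $u=(u_n)$, the notation $V_p(u;i,j)$ refers to $c(k,l)=\|u_l-u_k\|$.*

We have $V_q\le V_p$ for $q\ge p$. Moreover $V_p^p$ is superadditive:

$$V_p(c;i,j)^p+V_p(c;j,m)^p\le V_p(c;i,m)^p.$$

A sequence of finite $p$-variation is a Cauchy sequence.

**Lemma 2** (Young's inequality [23], applied to each coordinate). *Let $1\le q<2$. There is $C=C(d,q)$ such that, for all sequences $a,b$ in $H$,*

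$$\Big|\sum_{k=i+1}^j\langle a_k-a_i,\,b_k-b_{k-1}\rangle\Big|\le C\,V_q(a;i,j)\,V_q(b;i,j).$$

**Lemma 3.** *Assume that $\|u_{n+1}-u_n\|=O(n^{-\beta})$ and $\|u_n-\overline u\|=O(n^{-\gamma})$, with $\gamma>0$ and $\beta+\gamma>1$. Then $V_p(u)<+\infty$ for some $p<2$.*

*Proof.* Choose $p\in\,]1,2[$ with $\sigma=\beta+\gamma(p-1)>1$. If $i<j\le2i$, then

$$\|u_j-u_i\|^p\le C\,i^{-\gamma(p-1)}\sum_{k=i}^{j-1}k^{-\beta}\le C'\sum_{k=i}^{j-1}k^{-\sigma}.$$

If $j>2i$, then $\|u_j-u_i\|^p\le Ci^{-\gamma p}$. In any partition, the left endpoints of successive intervals of this second kind at least double. Both contributions are therefore bounded independently of the partition. $\square$

### 2.2. Crossing of two convex functions

For nonempty sets $K,K'$, write $\operatorname{exc}(K,K')=\sup_{x\in K}\operatorname{dist}(x,K')$. The Hausdorff distance $\operatorname{haus}(K,K')$ is the larger of the two excesses. We shall use the smaller one,

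$$\chi(K,K')=\min\{\operatorname{exc}(K,K'),\operatorname{exc}(K',K)\}.$$

**Definition 4.** *Let $\mathcal L_\rho(f)$ be the family of the nonempty sets $\{x\in B_\rho:f(x)\le a\}$, $a\in\mathbb R$. The* crossing *of $f$ and $g$ on $B_\rho$ is*

$$\chi_\rho(f,g)=\sup\{\chi(K,K'):K\in\mathcal L_\rho(f),\ K'\in\mathcal L_\rho(g)\},$$

*with $\sup\emptyset=0$. We denote by $V_p(\chi_\rho)$ the $p$-variation of $(k,l)\mapsto\chi_\rho(f_k,f_l)$.*

**Remark 5.**

- We have $\chi_\rho(f,f)=0$. The crossing is unchanged when $f$ or $g$ is multiplied by a positive number, so it does not involve the steps.
- For the same reason, uniformly close functions may have a large crossing. An example is given by $\varepsilon x$ and $-\varepsilon x$ on $\mathbb R$.
- Since $\mathcal L_\rho(g)$ is totally ordered by inclusion, we have, when both families are nonempty,

$$\chi_\rho(f,g)\le\sup_{K\in\mathcal L_\rho(f)}\ \inf_{K'\in\mathcal L_\rho(g)}\operatorname{haus}(K,K').\tag{4}$$

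### 2.3. Selections

**Theorem 6** (C. Fefferman and P. Shvartsman [16]). *Let $\Phi$ map a metric space to the nonempty compact convex subsets of $\mathbb R^d$. Assume that its restriction to every set of at most $2^d$ points has an $L$-Lipschitz selection. Then $\Phi$ has a $CL$-Lipschitz selection, where $C$ depends only on $d$.*

**Proposition 7.** *Let $p\ge1$, $t_i<\dots<t_m$ and $W_{lj}=|t_j-t_l|^{1/p}$. Let $K_i,\dots,K_m$ be nonempty compact convex subsets of $H$ such that $\chi(K_l,K_j)\le W_{lj}$ for all $l,j$.*

*Then there is an index $k\in[i,m]$ with the following property. For every $z\in K_k$, there are points $y_l\in K_l$ such that*

$$\|y_l-z\|\le CW_{im},\qquad V_p(y;l,j)\le CW_{lj},\qquad i\le l\le j\le m,$$

*where $C$ depends only on $d$.*

*Proof.* We may assume $i<m$. The function $W$ is a metric on the indices. Let $\Delta_J$ denote the diameter of a set $J$ of indices.

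$\boxed1$ *Every nonempty $J$ contains an index $k(J)$ such that $\operatorname{exc}(K_{k(J)},K_l)\le2\Delta_J$ for all $l\in J$.*

This is the classical argument for the existence of a king in a tournament. Put

$$O(l)=\{j\in J:\operatorname{exc}(K_l,K_j)\le\Delta_J\},$$

and choose $k$ such that $O(k)$ has maximal cardinality. Suppose $\operatorname{exc}(K_k,K_l)>2\Delta_J$. For $j\in O(k)$, the triangle inequality gives $\operatorname{exc}(K_j,K_l)>\Delta_J$, hence $j\in O(l)$. As $l\in O(l)\setminus O(k)$, this contradicts maximality.

$\boxed2$ *If $J$ has $n$ elements and $\operatorname{dist}(z,K_l)\le\eta$ for $l\in J$, there is a $4n^2$-Lipschitz selection on $J$ with $\|y_l-z\|\le\eta+2(n-1)\Delta_J$.*

For $n=1$, take the projection of $z$. For $n\ge2$, let $z'$ be the projection of $z$ on $K_{k(J)}$. It is within $\eta$ of $z$ and within $2\Delta_J$ of every $K_l$, $l\in J$.

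Cut $J$ at the largest gap between consecutive values $t_l$. The two parts are at distance at least $\Delta_J/n$. Apply the induction hypothesis to each part, with the point $z'$. We get $\|y_l-z'\|\le2(n-1)\Delta_J$ for all $l\in J$. For $l$ and $j$ in different parts, it follows that

$$\|y_l-y_j\|\le4(n-1)\Delta_J\le4n^2W_{lj}.$$

$\boxed3$ *Conclusion.*

Let $k=k(\{i,\dots,m\})$ and $z\in K_k$. Add to the metric space a point at distance $W_{im}$ from all the others, and assign to it the set $\{z\}$. By $\boxed2$ with $\eta=2W_{im}$, Theorem 6 applies with $L=4^{d+1}$. The resulting selection satisfies $\|y_l-z\|\le CW_{im}$ and $\|y_l-y_j\|^p\le C^p|t_j-t_l|$. Summing the last inequality over a partition bounds the variation. $\square$

In particular, let $K_n\in\mathcal L_\rho(f_n)$ be arbitrary for $i\le n\le N$. The choice $t_n=V_p(\chi_\rho;1,n)^p+n/N$ gives points

$$y_n\in K_n\quad\text{with}\quad V_p(y;i,N)\le C\big(1+V_p(\chi_\rho)\big).\tag{5}$$

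## 3. Variation of the proximal sequence

From now on, $(x_n)$ is generated by (R). We write $\xi_n=\nabla h(x_n)$ and $E_n=e_1+\dots+e_n$. The subgradient inequality and (3) give

$$\lambda_n\big(f_n(x_n)-f_n(y)\big)+D_h(y,x_n)\le D_h(y,x_{n-1})+\langle e_n,x_n-y\rangle,\quad\forall y\in\operatorname{dom}f_n.\tag{6}$$

**Lemma 8.** *Let $1\le q<2$ and $y_k\in\operatorname{dom}f_k$ for $1\le i\le k\le j$. Write $V=V_q(\,\cdot\,;i,j)$. Then*

$$\begin{aligned}\sum_{k=i+1}^j\lambda_k\big(f_k(x_k)-f_k(y_k)\big)+D_h(y_i,x_j)\le{}&D_h(y_i,x_i)+V(E)\|x_i-y_i\|\\&+C\big[V(E)V(x)+V(E)V(y)+V(x)V(y)\big],\end{aligned}$$

*where $C$ depends only on $d$, $q$ and $M$.*

*Proof.* The function $y\mapsto D_h(y,x_k)-D_h(y,x_{k-1})$ is affine, with gradient $\xi_{k-1}-\xi_k$. Hence (6), written at $y_k$, reads

$$\lambda_k\big(f_k(x_k)-f_k(y_k)\big)+D_h(y_i,x_k)-D_h(y_i,x_{k-1})\le\langle e_k,x_k-y_k\rangle+\langle\xi_k-\xi_{k-1},y_k-y_i\rangle.$$

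The right-hand sides add up to

$$\langle E_j-E_i,x_i-y_i\rangle+\sum_k\big\langle e_k,(x_k-y_k)-(x_i-y_i)\big\rangle+\sum_k\langle\xi_k-\xi_{k-1},y_k-y_i\rangle.$$

Apply Lemma 2 to both sums and use $V(\xi)\le MV(x)$. $\square$

**Theorem 9.** *Assume that*

(i) *either $1<p<q<2$ or $p=q=1$,*

(ii) *$x_1,\dots,x_N\in B_\rho$.*

*Then*

$$V_q(x;1,N)\le C\big[\|x_N-x_1\|+V_p(\chi_\rho;1,N)+V_p(E;1,N)\big],$$

*where $C$ depends only on $d,\alpha,M,p$ and $q$.*

The complete proof is in the appendix. Its idea is to apply Lemma 8 along a selection of the sublevel sets passing through the iterates. This shows that the sequence approaches each of its later terms, up to a defect. The defect is the geometric mean of the variation of the data and of the unknown variation of the sequence. A geometric argument then bounds the variation of the sequence by its displacement plus the defect. Since the unknown occurs in the defect under a square root, it can be absorbed.

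**Remark 10.** Only (6) and $x_n\in\operatorname{dom}f_n$ are used in this section and the next. The results therefore also hold for the forward-backward rule

$$\xi_{n-1}-\xi_n-\lambda_n\nabla\varphi_n(x_{n-1})+e_n\in\lambda_n\partial g_n(x_n),\qquad f_n=\varphi_n+g_n,$$

when $g_n$ is proper, closed and convex, $\varphi_n$ is differentiable and convex, and $h-\lambda_n\varphi_n$ is convex. Indeed, the additional term $\lambda_nD_{\varphi_n}(x_n,x_{n-1})$ is at most the term $D_h(x_n,x_{n-1})$ discarded in (6).

## 4. Convergence of the perturbed algorithm

**Theorem 11.** *Let $1\le p<2$ and $\rho_0>0$. Assume that $(f_n)$ epi-converges to $f$ and*

(i) $\sum_n\lambda_n=+\infty$,

(ii) $V_p(E)<+\infty$,

(iii) $V_p(\chi_\rho)<+\infty$, $\forall\rho\ge\rho_0$.

*Then every bounded sequence $(x_n)$ generated by the rule* (R) *converges to a solution of* (P). *It has finite $q$-variation for every $q>p$, and finite length if $p=1$.*

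*Proof.* Take $q$ as in Theorem 9. That theorem gives $V_q(x)<+\infty$, so $(x_n)$ has a limit $\overline x$.

Suppose that $f(z)<a<a'<f(\overline x)$ for some $z\in H$ and some reals $a,a'$. Take $\rho>\max(\rho_0,\|z\|)$. By epi-convergence, there is $i$ such that, for $n\ge i$,

$$f_n(x_n)\ge a'\quad\text{and}\quad K_n=\{y\in B_\rho:f_n(y)\le a\}\ne\emptyset.$$

For $N>i$, choose $y_i,\dots,y_N$ as in (5). Lemma 8 then bounds $(a'-a)\sum_{n=i+1}^N\lambda_n$ independently of $N$. This contradicts (i). $\square$

**Theorem 12.** *Let $1\le p<2$. Assume* (ii) *and* (iii) *of Theorem* 11 *and*

(iv) *every $f_n$ attains its minimum over $H$ at a point of $B_{\rho_0}$,*

(v) *$V_p(\chi_\rho)=o(\rho^2)$ as $\rho\to+\infty$.*

*Then every sequence generated by the rule* (R) *is bounded.*

*Proof.* Fix $N$ and put $\rho=\max(\rho_0,\|x_1\|,\dots,\|x_N\|)$. Apply (5), with radius $\rho_0$, to the sets $B_{\rho_0}\cap\operatorname{Argmin}f_n$, $1\le n\le N$. Lemma 8 and Theorem 9 give, for $1\le j\le N$,

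$$\frac\alpha2\|x_j-y_1\|^2\le C_1\big(1+V_q(x;1,N)\big)\le C_2\big(1+\rho+V_p(\chi_\rho)\big).$$

Thus $\rho^2\le C_3(1+\rho+V_p(\chi_\rho))$, with constants independent of $N$. By (v), $\rho$ is bounded independently of $N$. $\square$

When $f_n=f$, all the crossings vanish and we obtain the following error criterion.

**Corollary 13.** *Assume that* (P) *has a solution, that $f_n=f$ for all $n$, that $\sum_n\lambda_n=+\infty$, and that $V_p(E)<+\infty$ for some $p\in[1,2[$. Then every sequence generated by the rule* (R) *converges to a solution of* (P).

**Remark 14.**

- By Lemma 3, the assumption on the errors holds if $\|e_n\|=O(n^{-\beta})$ and $\|\sum_{k>n}e_k\|=O(n^{-\gamma})$, with $\gamma>0$ and $\beta+\gamma>1$. The errors may depend on the iterates in any way.
- In [7] the error is added after the resolvent: $x_n=u_n+\varepsilon_n$, where $u_n$ is the exact step from $x_{n-1}$. Then $(u_n)$ obeys (R) with $\|e_n\|\le M\|\varepsilon_{n-1}\|$. Moreover, the proof of [7, Theorem 19] turns the perturbations allowed by (1) into summable errors. For $T=\partial f$ and a kernel defined on all of $\mathbb R^d$, the situation of that theorem thus reduces to the case $p=1$ of Corollary 13.

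The first application concerns data that are estimated while the algorithm runs.

**Corollary 15.** *Let $g$ be a proper closed convex function on $\mathbb R^m$ having a minimizer. Let $f_n(x)=g(A_nx+b_n)$ and $f(x)=g(Ax+b)$. Assume that, for some $p\in[1,2[$,*

(i) *$\sum_n\lambda_n=+\infty$ and $V_p(E)<+\infty$,*

(ii) *the linear maps $A_n$ and $A$ are surjective,*

(iii) *the sequence $(A_n,b_n)$ has finite $p$-variation and tends to $(A,b)$.*

*Then every sequence generated by the rule* (R) *converges to a solution of* (P).

*Proof.* The pseudo-inverses $A_n^+$ are bounded right inverses of the $A_n$. Hence there is $\rho_0$ such that each $f_n$ has a minimizer in $B_{\rho_0/2}$. Epi-convergence follows from the lower semicontinuity of $g$ and from

$$f_n\big(x+A_n^+((A-A_n)x+b-b_n)\big)=f(x).$$

Let $\rho\ge\rho_0$. Let $K\in\mathcal L_\rho(f_k)$ and $K'\in\mathcal L_\rho(f_l)$ have levels $a$ and $a'$. By symmetry, we may assume $a\le a'$. For $x\in K$, the point

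$$x'=x+A_l^+\big((A_k-A_l)x+b_k-b_l\big)$$

satisfies $f_l(x')\le a'$ and $\|x'-x\|\le\varepsilon:=C(\rho\|A_k-A_l\|+\|b_k-b_l\|)$.

Let $z\in B_{\rho/2}$ minimize $f_l$ and put $t=\varepsilon/(\varepsilon+\rho/2)$. Then $(1-t)x'+tz$ belongs to $K'$ and is within $4\varepsilon$ of $x$. Hence $\chi_\rho(f_k,f_l)\le4\varepsilon$ and $V_p(\chi_\rho)\le C'\rho$. Theorems 11 and 12 apply. $\square$

By Lemma 3 with $\beta=1$, assumption (iii) holds for running averages of bounded observations that converge at any polynomial rate. Such averages need not have finite length, and their distances to the limit need not be summable.

The second application concerns penalty methods. *Definable* will mean definable in a fixed o-minimal structure on the real field [13]. One such structure contains the semialgebraic functions, the exponential and the logarithm [14]. The next result, proved in the appendix, is close in spirit to the length estimate of A. Daniilidis and D. Drusvyatskiy [12] for a single definable moving set.

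**Proposition 16.** *Let $F:\,]0,1[\,\times H\to\mathbb R\cup\{+\infty\}$ have a definable epigraph. Assume that each $F(r,\cdot)$ is closed and convex, and finite at some point of $B_{\rho_0}$. Then there is $C$ such that, for every monotone sequence $(r_n)$ in $]0,1[$, the functions $f_n=F(r_n,\cdot)$ satisfy*

$$V_1(\chi_\rho)\le C\rho,\quad\forall\rho\ge\rho_0.$$

Together with Theorems 11 and 12, it gives the following result.

**Corollary 17.** *Let $F$ be as in Proposition* 16 *and $f_n=F(r_n,\cdot)$. Assume that*

(i) *$(r_n)$ is monotone and $(f_n)$ epi-converges to $f$,*

(ii) *the $f_n$ have minimizers in a fixed ball,*

(iii) *$\sum_n\lambda_n=+\infty$ and $V_p(E)<+\infty$ for some $p\in[1,2[$.*

*Then every sequence generated by the rule* (R) *converges to a solution of* (P). *It has finite length if the errors are summable.*

**Remark 18.** Consider the program $\min\{g_0(x):g_i(x)\le0,\ 1\le i\le m\}$, with finite convex semialgebraic data and a nonempty bounded solution set. Corollary 17 covers the penalties

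$$g_0+\frac1r\sum_i(g_i^+)^2,\qquad g_0+\frac1r\sum_ig_i^+,\qquad g_0+r\sum_i\exp(g_i/r),$$

for every sequence $r_n\downarrow0$, with no relation between $r_n$ and $\lambda_n$. Assumption (ii) holds after finitely many iterations, by [21, 7.32(c) and 7.33].

## 5. Sharpness of the assumptions

In this section, $h=\frac12\|\cdot\|^2$. We use the following observation. If a sequence $u$ is cut into consecutive blocks and takes one and the same value at all their endpoints, then

$$V_p(u)^p\le2^{p-1}\sum_{\text{blocks}}V_p(u;\text{block})^p.\tag{7}$$

Indeed, an increment that straddles several blocks is the sum of two increments, each within one block.

**Example 19.** *Theorem* 11 *fails for $p=2$, even in $\mathbb R^2$ with $e_n=0$ and $\lambda_n=1$.*

Let $\ell(\varphi,b)$ be the line formed by the points

$$u(\cos\varphi,\sin\varphi)+b(-\sin\varphi,\cos\varphi),\qquad u\in\mathbb R.$$

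Let $f_n$ be the indicator function of $\ell(\varphi_n,b_n)$, and $x_0=0$. Then $x_n$ is the projection of $x_{n-1}$ on this line, and its abscissa satisfies

$$u_n=u_{n-1}\cos(\varphi_n-\varphi_{n-1})+b_{n-1}\sin(\varphi_n-\varphi_{n-1}).$$

When $(\varphi_n,b_n)$ samples a smooth path with mesh tending to zero, the change in $u$ tends uniformly to $\int b\,d\varphi$.

For $0\le t\le2\pi$, put

$$\Gamma_m(t)=\sum_{k=1}^m2^{-k}\big(\exp(\mathrm i4^kt)-1\big).$$

This loop starts and ends at $0$, and $|\Gamma_m|\le2$. Moreover,

$$|\Gamma_m(t)-\Gamma_m(t')|\le\sum_k2^{-k}\min(2,4^k|t-t'|)\le C|t-t'|^{1/2},$$

so its $2$-variation is bounded independently of $m$.

The integral $\int_0^t\operatorname{Re}\Gamma_m\,d\operatorname{Im}\Gamma_m$ equals $m\pi$ for $t=2\pi$. For every $t$, it is at most $m\pi+C$ in absolute value. Indeed, each product of cosines with equal frequencies contributes at most $\pi$, the product with frequencies $4^k\ne4^l$ contributes $O(2^{-k-l})$, and the constant term of $\operatorname{Re}\Gamma_m$ contributes at most $1$.

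For $j=1,2,\dots$, take $m=(j+1)^2$ and run through the loop

$$(\varphi,b)=(m\pi)^{-1/2}\big(\operatorname{Im}\Gamma_m,\ (-1)^{j+1}\operatorname{Re}\Gamma_m\big).$$

Sample it so finely that the discretization error on $u$ is at most $2^{-j-2}$. Then $(x_n)$ is bounded. At the ends of the loops, $u_n$ is alternately within $1/4$ of $1$ and of $0$, so $(x_n)$ diverges.

On the other hand, $(\varphi_n,b_n)\to0$, so $(f_n)$ epi-converges to the indicator function of $\ell(0,0)$. By (7), the sequence $(\varphi_n,b_n)$ has finite $2$-variation. For $\rho\ge2$ and $|b|\le1$, the endpoints of $\ell(\varphi,b)\cap B_\rho$ are $C\rho$-Lipschitz functions of $(\varphi,b)$. Hence $V_2(\chi_\rho)\le C'\rho$.

**Example 20.** *Corollary* 13 *fails for every $p>2$, even in $\mathbb R^2$ with $\lambda_n=1$.*

Consider the closed convex function

$$f(a,b)=\frac{(b^+)^2}{2+a}+\frac{(b^-)^2}{2-a}\quad\text{if }|a|\le1,\qquad f(a,b)=+\infty\quad\text{otherwise}.$$

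If $|a|<1$, $g\in\mathbb R$ and $b=g+a|g|/2$, then $\nabla f(a,b)=(-g|g|/4,\ g)$.

Build $(g_n)$ by blocks. Block $j\ge1$ repeats $4^j$ times the triple $(\delta,-\delta/2,-\delta/2)$, where $\delta=(-1)^{j+1}2^{-j}$. Set $x_0=0$ and $x_n=(a_n,b_n)$, with

$$a_n=\frac14\sum_{k\le n}g_k|g_k|,\qquad b_n=g_n+\frac{a_n|g_n|}2.$$

Then $|a_n|\le1/4$, and $a_n$ is alternately $1/8$ and $0$ at the ends of the blocks. This divergent sequence obeys (R) with $E_n=(0,\,b_n+\sum_{k\le n}g_k)$. In block $j$ we have $\|E_n\|\le3\cdot2^{-j}$. Therefore

$$V_p(E)^p\le2^p\sum_n\|E_n\|^p<+\infty,\quad\forall p>2.$$

We do not decide whether Corollary 13, in which the function is fixed, holds for $p=2$.

**Example 21.** *Corollary* 13 *fails for every $p>1$ if $\partial f$ is replaced by a general maximal monotone operator on $\mathbb R^2$.*

Identify $\mathbb R^2$ with $\mathbb C$, and let $Tx=\mathrm ix$ and $x_0=1$. For $k=3,4,\dots$, make $k$ iterations with

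$$\psi=2\pi/k,\qquad\lambda_n=\sin\psi,\qquad x_n=\exp(-\mathrm i\psi)\,x_{n-1},\qquad e_n=(1-\cos\psi)x_n.$$

Then $x_{n-1}-x_n+e_n=\lambda_nTx_n$, and $(x_n)$ turns indefinitely on the unit circle. The errors of block $k$ have sum zero, and their norms add up to at most $2\pi^2/k$. By (7), $V_p(E)<+\infty$ for every $p>1$. Since $\sum_n\lambda_n^2=+\infty$, the exact algorithm with the same steps converges to $0$.

**Example 22.** *Corollary* 13 *fails in $\ell^2$ for every $p>1$, even for weak convergence and with $\lambda_n=1$.*

H. H. Bauschke, E. Matoušková and S. Reich [4], using a construction of H. Hundal, give a proximal mapping $P=(I+\partial f)^{-1}$ with the following properties. It is the average of the projections on two closed convex cones, and one of its orbits $u_n=P^nu_0$ tends to $0$ weakly but not in norm. Thus $P$ is positively homogeneous, $0$ minimizes $f$, and $\|u_n\|$ decreases to a positive limit.

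Choose $n_1<n_2<\cdots$ such that $|\langle u_{n_k},u_{n_l}\rangle|\le2^{-k-l}$ for $k\ne l$. Then, for finite sums,

$$\Big\|\sum_kc_ku_{n_k}\Big\|^2\le(\|u_0\|^2+1)\sum_kc_k^2.$$

Put $e_{n_k+1}=u_{n_k}/k$, and let the other errors vanish. For $1<p\le2$, we get $V_p(E)^p\le C\sum_kk^{-p}<+\infty$. Yet the sequence generated from $x_0=u_0$ is

$$x_n=\Big(1+\sum_{k:\,n_k<n}\frac1k\Big)u_n,$$

which is unbounded.

## A. Appendix

**Proof of Theorem 9.** We may assume $N\ge2$. All constants depend only on $d,\alpha,M,p,q$. Fix $\varepsilon>0$ and put, for $1\le i\le j\le N$,

$$t_j=V_p(\chi_\rho;1,j)^p+V_p(E;1,j)^p+\varepsilon j,\qquad W_{ij}=(t_j-t_i)^{1/p},$$

$$Z_{ij}=\big(V_q(x;i,j)^q+W_{ij}^q\big)^{1/q},\qquad\Omega_{ij}=\sqrt{W_{ij}Z_{ij}}.$$

The quantities $W,Z,\Omega$ increase with the interval, and $W\le\Omega\le Z$. By superadditivity,

$$\chi_\rho(f_i,f_j)\le W_{ij}\quad\text{and}\quad V_q(E;i,j)\le W_{ij}.$$

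Define $s$ by $\frac1s=\frac1{2p}+\frac1{2q}$. Then $1<s<q$ if $p<q$, and $s=1$ if $p=q=1$. Both $W^p$ and $Z^q$ are superadditive. Hölder's inequality therefore gives, for every increasing sequence of indices $(i_k)$ in $[1,N]$,

$$\sum_k\Omega_{i_ki_{k+1}}^s\le\Omega_{1N}^s.\tag{8}$$

The rest of the proof has four parts.

$\boxed1$ *There is a constant $c$ such that, for all $1\le i<m\le N$, some $y\in H$ satisfies*

$$\|y-x_m\|\le c\,\Omega_{im},\tag{9}$$

$$D_h(y,x_j)\le D_h(y,x_i)+\Omega_{ij}\|y-x_i\|+c\,\Omega_{ij}^2,\qquad i\le j\le m.\tag{10}$$

The sets $K_l=\{z\in B_\rho:f_l(z)\le f_l(x_l)\}$ contain $x_l$ and satisfy the assumptions of Proposition 7 on $[i,m]$. Let $k$ be the index given by that proposition and take $z=x_k$. We obtain points $y_l\in K_l$ with

$$\|y_l-x_k\|\le CW_{im},\qquad V_q(y;l,j)\le CW_{lj}.$$

Since $f_l(y_l)\le f_l(x_l)$, Lemma 8 gives

$$D_h(y_l,x_j)\le D_h(y_l,x_l)+W_{lj}\|y_l-x_l\|+C\,\Omega_{lj}^2,\qquad i\le l\le j\le m.$$

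The choice $l=i$ gives (10) for $y=y_i$. The choice $l=k$, $j=m$, together with (2), gives $\|y_k-x_m\|\le C\Omega_{im}$. As $\|y_i-y_k\|\le CW_{im}$, inequality (9) follows.

By (2) and (10), we have $\|y-x_j\|\le C(\|y-x_i\|+\Omega_{ij})$. Combined with (9), this yields

$$\|x_j-x_i\|\le C\big(\|x_m-x_i\|+\Omega_{im}\big),\qquad i\le j\le m.\tag{11}$$

$\boxed2$ *There are constants $\gamma,A>0$ and a finite set $\Theta$ of unit vectors, depending only on $d,\alpha,M,p,q$, such that for each $i<N$ some $\theta_i\in\Theta$ satisfies*

$$\gamma\|x_j-x_i\|\le\langle\theta_i,x_j-x_i\rangle+2A\,\Omega_{ij},\qquad i<j\le N.\tag{12}$$

Put

$$\kappa=\frac M\alpha,\qquad\gamma=\frac13(1+\kappa)^{-d-1},\qquad A=\max\Big\{c,\ \sqrt{\frac{2c}\alpha},\ \frac{c+2/M}\gamma\Big\},$$

and let $\Theta$ be a finite $\gamma$-net of the unit sphere.

Fix $i$, and call an index $j>i$ *far* if $\|x_j-x_i\|>A\Omega_{ij}$. If $j$ is not far, (12) holds for every unit vector $\theta_i$. We may therefore assume that far indices exist. For these, set

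$$u_j=\frac{x_j-x_i}{\|x_j-x_i\|},\qquad v_j=\frac{\xi_j-\xi_i}{M\|x_j-x_i\|}.$$

Then $\|v_j\|\le1$ and $\langle v_j,u_j\rangle\ge1/\kappa$.

Let $j<m$ be far, and let $y$ be given by $\boxed1$ for the pair $i,m$. By (9),

$$\|y-x_m\|\le\frac cA\|x_m-x_i\|,\qquad\|y-x_i\|\le2\|x_m-x_i\|.$$

Relations (3), (10) and (2) give

$$\begin{aligned}\langle\xi_j-\xi_i,y-x_i\rangle&=D_h(y,x_i)-D_h(y,x_j)+D_h(x_i,x_j)\\&\ge-\Omega_{ij}\|y-x_i\|-c\,\Omega_{ij}^2+\frac\alpha2\|x_j-x_i\|^2\\&\ge-\frac2A\|x_j-x_i\|\,\|x_m-x_i\|.\end{aligned}$$

Replacing $y$ by $x_m$ and normalizing, we obtain

$$\langle v_j,u_m\rangle\ge-\frac{2/M+c}A\ge-\gamma.\tag{13}$$

Let $w$ be the point of least norm in the convex hull of the vectors $u_j$, $j$ far. By Carathéodory's theorem, $w$ is a convex combination $\sum_{l=1}^n\mu_lu_{j_l}$, with $n\le d+1$ and $j_1<\dots<j_n$. Put $S_0=0$, $S_l=\mu_1+\dots+\mu_l$ and $\eta=\|w\|+\gamma$. By (13),

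$$\|w\|\ge\langle v_{j_l},w\rangle\ge\frac{\mu_l}\kappa-S_{l-1}-\gamma,$$

that is,

$$S_l+\eta\le(1+\kappa)(S_{l-1}+\eta).$$

Since $S_n=1$, it follows that $\eta\ge(1+\kappa)^{-d-1}=3\gamma$. Hence $\|w\|\ge2\gamma$.

By minimality of $\|w\|$, we have $\langle w/\|w\|,u_j\rangle\ge\|w\|\ge2\gamma$ for every far $j$. Choose $\theta_i\in\Theta$ within $\gamma$ of $w/\|w\|$. Then $\langle\theta_i,u_j\rangle\ge\gamma$, which proves (12).

$\boxed3$ *With $R=\|x_N-x_1\|+\Omega_{1N}$, we have $V_q(x;1,N)\le CR$.*

By (11), the set $\{x_1,\dots,x_N\}$ has diameter at most $CR$. By (11) and (12), there are positive constants $C_1,C_2$ such that

$$\|x_j-x_i\|\le C_1\langle\theta_i,x_m-x_i\rangle+C_2\,\Omega_{im},\qquad i<j\le m.\tag{14}$$

Let $1\le n_0<\dots<n_L\le N$, and put $\Delta_l=\|x_{n_{l+1}}-x_{n_l}\|$ for $0\le l<L$. Let $J$ be any set of $r\ge1$ indices $l$.

Fix $\theta\in\Theta$. Let $i_1<\dots<i_\nu$ be those $n_l$, $l\in J$, for which $\theta_{n_l}=\theta$, and put $i_{\nu+1}=N$. If $n_l=i_k$, then $n_{l+1}\le i_{k+1}$, so (14) gives

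$$\Delta_l\le C_1\langle\theta,x_{i_{k+1}}-x_{i_k}\rangle+C_2\,\Omega_{i_ki_{k+1}}.$$

Sum over $k$. The inner products telescope to at most $CR$. By (8) and Hölder's inequality, the terms $\Omega_{i_ki_{k+1}}$ add up to at most $r^{1-1/s}\Omega_{1N}$. Summing over $\theta\in\Theta$, we get

$$\sum_{l\in J}\Delta_l\le CR\,r^{1-1/s}.$$

If $p=q=1$, take for $J$ the set of all indices; the assertion follows. Otherwise, take for $J$ the indices of the $r$ largest increments. The $r$-th largest is then at most $CR\,r^{-1/s}$, and

$$\sum_l\Delta_l^q\le(CR)^q\sum_{r\ge1}r^{-q/s}.$$

The series converges because $q>s$.

$\boxed4$ *Conclusion.*

Put $X=V_q(x;1,N)$, which is finite, and $W=W_{1N}$. By $\boxed3$,

$$X\le C\|x_N-x_1\|+C\sqrt{W(X+W)}\le C\|x_N-x_1\|+\frac X2+C'W.$$

Subtract $X/2$ and let $\varepsilon$ tend to zero. $\square$

**Proof of Proposition 16.** We use the following standard facts [13].

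- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise $C^1$ and piecewise monotone. In a definable family, the number of pieces is uniformly bounded.
- A definable null subset of $\mathbb R$ is finite. In a definable family of finite sets, the cardinality is uniformly bounded.

Call a definable set $X$, equipped with a bounded definable semi-distance, *regular* if the curves of every definable family $c_\pi:\,]0,1[\,\to X$ have uniformly bounded total variation. By the second fact, bounded definable subsets of Euclidean spaces are regular.

$\boxed1$ *Let $X$ be regular, and let $(A_w)_{w\in Y}$ be a definable family of nonempty subsets of $X$. Then $Y$ is regular for the semi-distance $\operatorname{haus}(A_w,A_{w'})$.*

Let $(c_\pi)$ be a definable family of curves in $Y$, and put $u_\pi(r,x)=\operatorname{dist}(x,A_{c_\pi(r)})$. This function is definable, bounded and $1$-Lipschitz in $x$. Moreover,

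$$\operatorname{haus}(A_{c_\pi(r)},A_{c_\pi(r')})=\sup_{x\in X}|u_\pi(r,x)-u_\pi(r',x)|.\tag{15}$$

Consider the definable functions, with values in $[0,+\infty]$,

$$\ell_\pi(r,x)=\limsup_{r'\to r}\frac{|u_\pi(r',x)-u_\pi(r,x)|}{|r'-r|},\qquad G_\pi(r)=\sup_{x\in X}\ell_\pi(r,x).$$

For a real parameter $\Lambda\ge1$, choose $z(r)\in X$, definably in $(\pi,\Lambda,r)$, such that

$$\ell_\pi(r,z(r))\ge\tfrac12\min(G_\pi(r),\Lambda).$$

Let $v(r)$ be the sum of the variations on $]0,r]$ of the two curves $z$ and $u_\pi(\cdot,z(\cdot))$. By regularity, $v\le V$ for some $V$ independent of $\pi$ and $\Lambda$. The Lipschitz property gives

$$|u_\pi(r',z(r))-u_\pi(r,z(r))|\le|v(r')-v(r)|.$$

Since $v$ is nondecreasing, it follows that $\min(G_\pi,\Lambda)\le2v'$ almost everywhere. Integrating and letting $\Lambda\to+\infty$, we get $\int_0^1G_\pi\le2V$.

The set where $G_\pi=+\infty$ therefore has at most $k$ points, with $k$ independent of $\pi$. On each complementary interval, every function $u_\pi(\cdot,x)$ is continuous and piecewise $C^1$, with derivative bounded in absolute value by $G_\pi$. By (15), the variation of $c_\pi$ on that interval is at most the integral of $G_\pi$ over it. The total variation of $c_\pi$ is thus at most $2V+2k\operatorname{diam}X$.

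$\boxed2$ *Conclusion.*

Apply $\boxed1$ to $X=B_1$ and to the sets

$$A_{\rho,r,a}=\{x\in B_1:F(r,\rho x)\le a\}.$$

They are indexed by the set $Y$ of the triples $(\rho,r,a)$, $\rho\ge\rho_0$, for which they are nonempty. Thus $Y$ is regular.

Apply $\boxed1$ a second time, to $Y$ and its subsets

$$Y_{\rho,r}=\{(\rho,r,a):a\in\mathbb R,\ A_{\rho,r,a}\ne\emptyset\},$$

which are nonempty by assumption. The curves $r\mapsto Y_{\rho,r}$ have total variation at most some $C$ independent of $\rho$, for the Hausdorff semi-distance between subsets of $Y$. By (4) and a change of scale,

$$\chi_\rho\big(F(r,\cdot),F(r',\cdot)\big)\le\rho\operatorname{haus}(Y_{\rho,r},Y_{\rho,r'}).$$

Summing along any subsequence of the monotone sequence $(r_n)$ gives $V_1(\chi_\rho)\le C\rho$. $\square$
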